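# Asymptotic sufficiency of ranks for non-proportional hazard regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the failure times, rather than just their order, are needed in hazard regression models with exponential link and time-dependent coefficients. The log-hazards of failure and censoring are assumed to be bounded and Hölder continuous in time, of order $\alpha\in(0,1]$. Losses are bounded and invariant under changes of the time scale, as in covariate selection, and risks are maximized over a Hölder ball of time scales. In this setting the ranks are asymptotically sufficient if and only if $\alpha>1/2$. Above the threshold, one randomization turns every procedure into a rank procedure with polynomially small excess risk, uniformly over the model and for any number of covariates. Strictly below it, there is a selection problem with one binary covariate that can be solved consistently from the times, although rank procedures do asymptotically no better than guessing.

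*Key words and phrases.* Comparison of experiments, covariate selection, invariance, ranks, time-dependent coefficients.

## 1 Introduction

Much of survival analysis uses only the order in which subjects fail or are censored. The log-rank test and the partial likelihood of Cox (1972) are the standard examples. For a fixed number of covariates with proportional effects, efficiency theory supports this practice. It gives little guidance when the effects are unknown functions of time.

In this paper we consider the conditional hazard function
$$h(t,x,z)=\exp\{f_0(t)+\beta^Tx+f(t)^Tz\},\qquad 0\le t\le 1,\tag{1.1}$$
studied by Martinussen et al. (2002). It is the exponential link case of the model of Bunea and McKeague (2005). Having no partial likelihood for $\beta$ alone, Bunea and McKeague select covariates by penalizing the full likelihood, under smoothness of order $1/2<\alpha\le1$. Their simulations favor this method over penalized partial likelihood even in the Cox model. We ask whether any method can gain by using the times.

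A change of time scale preserves the form of (1.1), the vector $\beta$ and the ranks. This suggests a reduction to ranks (Kalbfleisch and Prentice, 1973), but does not justify it. A ball of smooth functions is not invariant under all time changes, and a procedure that sees the times can exploit the smoothness.

Several optimality properties of ranks are known. Local asymptotic sufficiency goes back to Hájek and Šidák (1967), and sufficiency in the Bahadur sense to Hájek (1974). Efron (1977) and Begun et al. (1983) studied the efficiency of the partial likelihood. Bickel and Ritov (1997) proved local asymptotic normality of the ranks in transformation models, and Hallin and Werker (2003) related invariance to semiparametric efficiency. These results concern finite-dimensional parameters or fixed alternatives.

Global comparisons of nonparametric experiments were obtained by Brown and Low (1996), Nussbaum (1996) and, for random designs, Brown et al. (2002). There the design points are observed. We know of no corresponding result for ranks over a smoothness class.

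We give such a result and find its exact range. Suppose that the log-hazards of failure and censoring lie in a Hölder ball of order $\alpha\le1$. Take any bounded loss that is invariant under time changes, and maximize the risk over a Hölder ball of time scales, however small. If $\alpha>1/2$, every procedure is matched by a rank procedure up to $O(n^{-c})$, simultaneously at all parameter values and whatever the number of covariates. If $\alpha\le1/2$, this fails for one binary covariate with a time-dependent effect.

The value $1/2$ is also the boundary for Gaussian approximation (Brown and Zhang, 1998), but the obstruction here is different. For example, when the density defining the time scale is Lipschitz, ranks are insufficient for effects of smoothness up to $5/8$.

Our proof uses the Poisson square-root approximation of Brown et al. (2004), the strong approximation of Komlós et al. (1976), and the comparison of mixtures through moments (Ingster and Suslina, 2003; Cai and Low, 2011). Changing the design one resolution level at a time is in the spirit of Brown et al. (2002). We do this by permuting the observations, so nothing has to be estimated. The main step shows that an unobserved Brownian error in the design can be replaced by a smoothed version of itself, even when the difference would be detectable if the errors were known.

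Section 2 states the results and derives the threshold for (1.1). Section 3 describes the example in which ranks fail. The remaining proofs are in Section 4.

## 2 Sufficiency of the ranks

### 2.1 Preliminaries

We observe $n$ i.i.d. subjects until time 1. A subject *exits* if it fails ($\delta=1$) or is censored ($\delta=0$) before that time. The *rank data* list $(X,Z,\delta)$ for these subjects in order of exit, followed by the covariates of the others in random order. A *rank procedure* is a possibly randomized function of the rank data.

Let $\|\cdot\|_\alpha$ be the usual Hölder norm on $[0,1]$. For $\alpha\le1$ it is the supremum norm plus the Hölder constant.

**CONDITIONS**

(A1) $\|\log h(\cdot,x,z)\|_\alpha\le K$ for all covariate values $(x,z)$.

(A2) Censoring and failure are independent given $(X,Z)$. Before time 1, censoring has a hazard $c(\cdot,x,z)$ that either vanishes identically or satisfies $\|\log c(\cdot,x,z)\|_\alpha\le K$.

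Write $\Theta_\alpha(K)$ for the set of parameters $\vartheta$ satisfying these conditions. Here $\vartheta$ consists of $\beta,f_0,f,c$ and the covariate distribution. The dimensions of $x$ and $z$ are unrestricted.

The *clock* of $\vartheta$ is the density of the exit time, given that an exit occurs. Let $\mathcal G_\alpha(L)$ be the set of densities $g$ on $[0,1]$ with $\|\log g\|_\alpha\le L$.

An increasing diffeomorphism $\varphi$ of $[0,1]$ replaces $h(t,\cdot)$ by $h(\varphi(t),\cdot)\varphi'(t)$, and acts on $c$ in the same way. For each $g\in\mathcal G_\alpha(L)$, exactly one such time change gives $\vartheta$ the clock $g$. Call the result $\vartheta_g$. It belongs to $\Theta_\alpha(K')$ for some $K'=K'(K,L)$.

We allow any measurable loss $\mathcal L(\vartheta,d)\in[0,1]$ that is invariant under time changes. Examples are all bounded losses for $\beta$ or its support, and losses for deciding which components of $f$ are zero or constant. The risk of a procedure $\mathcal D$ is
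$$r(\vartheta,\mathcal D)=\sup_{g\in\mathcal G_\alpha(L)}E_{\vartheta_g}\mathcal L(\vartheta,\mathcal D).$$
For a rank procedure this is the ordinary risk at $\vartheta$. In the manner of Le Cam's deficiency, define
$$\Delta_n=\sup_{\mathcal L,\mathcal D}\ \inf_{\mathcal D^*}\ \sup_{\vartheta\in\Theta_\alpha(K)}\{r(\vartheta,\mathcal D^*)-r(\vartheta,\mathcal D)\},\tag{2.1}$$
where $\mathcal D^*$ ranges over rank procedures. We call the ranks *asymptotically sufficient* if $\Delta_n\to0$.

### 2.2 Marked samples

It is convenient to work with i.i.d. pairs $(T_i,M_i)$, where the mark $M_i$ takes values in an arbitrary measurable space. The time $T_i$ has density $g$ and distribution function $G$. Given $T_i=t$, the mark has law $\nu_{G(t)}$.

Let $\mathcal V_\gamma(K)$ consist of the families $\nu=(\nu_u)_{0\le u\le1}$ having positive densities $p_u$ with respect to a common measure and satisfying
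$$|\log p_u(y)-\log p_v(y)|\le K|u-v|^\gamma\quad\text{for all }u,v,y.\tag{2.2}$$
Write $P_{\nu,g}$ for the law of the $n$ pairs arranged in time order. The rank data are the marks $M_{[1]},\dots,M_{[n]}$ in that order. Their law depends only on $\nu$.

Here is an informal account of the difficulty. The rank of an observation determines $G(T_i)$ up to a Brownian error of size $n^{-1/2}$. Knowing the times removes the part of this error at frequencies above $J=n^{1/(2\alpha+1)}$, which has size $(nJ)^{-1/2}$. A direct use of (2.2) therefore gives a squared Hellinger bound of order $n(nJ)^{-\gamma}$. For $\gamma=\alpha$ this tends to zero only if $\alpha>1/\sqrt2$. To reach $1/2$, we must use the fact that the rest of the error is unobserved in both experiments.

**Theorem 1** *Let $\alpha>1/2$, $(6\alpha+1)/(6\alpha+5)<\gamma\le1$ and $K,L>0$. There are random times $T_1^*<\dots<T_n^*$ and a random permutation $\sigma$, generated independently of the data, and a probability measure $\Pi_n$ on $\mathcal G_\alpha(L)$, such that*
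$$\sup_{\nu\in\mathcal V_\gamma(K)}\Big\|\operatorname{law}_\nu\big((T_k^*,M_{[\sigma(k)]})_{k\le n}\big)-\int P_{\nu,g}\,\Pi_n(dg)\Big\|_{TV}\le Cn^{-c}.$$
*The law of $(T^*,\sigma)$ depends only on $n,\alpha,\gamma$. The constants $C,c>0$ depend only on $\alpha,\gamma,K,L$.*

For the converse, take marks in $\{-1,1\}$ and test the hypothesis that every $\nu_u$ is uniform. The *total error* of a test is the sum of its maximal type I and type II errors, with $g$ ranging over $\mathcal G_\alpha(L)$. Let $\mathrm{err}_n$ and $\mathrm{err}_n^*$ be its infima over all tests and over rank tests.

**Theorem 2** *Let $0<\alpha\le1$, $0<\gamma\le(4\alpha+1)/(4\alpha+4)$ and $K,L>0$. There are families of alternatives in $\mathcal V_\gamma(K)$ for which $\liminf(\mathrm{err}_n^*-\mathrm{err}_n)>0$. If $\gamma<(4\alpha+1)/(4\alpha+4)$, they can be chosen so that $\mathrm{err}_n\to0$ and $\mathrm{err}_n^*\to1$.*

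For $\gamma=\alpha\le1$, the conditions of the two theorems reduce to $\alpha>1/2$ and $\alpha\le1/2$. We do not determine the whole boundary for unequal exponents. At $\alpha=1$, for instance, the range $5/8<\gamma\le7/11$ remains open.

### 2.3 The threshold for hazard regression

**Theorem 3** *Consider (1.1) under Conditions A1–A2, with $0<\alpha\le1$ and any $L>0$.*

1. *If $\alpha>1/2$, then $\Delta_n\le Cn^{-c}$, where $C,c>0$ depend only on $\alpha,K,L$.*
2. *If $\alpha\le1/2$ and $K$ exceeds an absolute constant, then $\liminf\Delta_n>0$, already for one binary covariate $z$. If moreover $\alpha<1/2$, then $\liminf\Delta_n\ge1/2$.*

**Proof** 1. The number $N$ of exits is binomial with success probability $\pi\ge1-\exp(-e^{-K})$. Time changes affect neither $\pi$ nor the covariate law of the subjects who do not exit. Given $N$, those subjects are independent of the exits. The exits form a marked sample with $M=(X,Z,\delta)$ and joint density
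$$\pi^{-1}h^\delta c^{1-\delta}\exp\Big\{-\int_0^t(h+c)\Big\}$$
relative to Lebesgue measure, the covariate law and counting measure.

Discard the marks for which this density vanishes. Its logarithm has Hölder constant $K_1=K+2e^K$ in $t$. Integration over the marks shows that the log-clock has the same Hölder constant, so the clock lies between $e^{-K_1}$ and $e^{K_1}$. It follows that $\nu\in\mathcal V_\alpha(2K_1e^{K_1})$.

Apply Theorem 1 to the exits, using Lemma 7 for the random sample size. Append the other subjects and shuffle the sample. The result is within $Cn^{-c}$ in total variation of a mixture of samples from $\vartheta_g$, $g\in\mathcal G_\alpha(L)$. Let $\mathcal D^*$ be $\mathcal D$ applied to it. Then $r(\vartheta,\mathcal D^*)\le r(\vartheta,\mathcal D)+Cn^{-c}$.

2. Write the families of Theorem 2, with $\gamma=\alpha$ and Hölder constant 1, as $\nu_u(z)=\{1+z\xi(u)\}/2$, $z=\pm1$. Their construction gives $|\xi|\le1/2$. Take no censoring before time 1, and set
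$$P(Z=z,\,T\in dt)=\tfrac14\{1+z\xi(t)\}\,dt,\qquad P(Z=z,\,T>1)=\tfrac14 .$$
The hazard is
$$h(t,z)=\frac{1+z\xi(t)}{1+\int_t^1\{1+z\xi(u)\}\,du}.$$
It has the form $\exp\{f_0(t)+f(t)z\}$ and satisfies A1 with an absolute constant. Since $P(Z=z,T\ge t)=\frac14\exp\int_t^1h(s,z)\,ds$, we have $f\equiv0$ exactly when $\xi\equiv0$.

Here $N$ is binomial$(n,1/2)$, and the subjects who do not exit carry no information. Use the testing loss on these models and their time changes, and zero loss elsewhere. Then $\Delta_n\ge(\mathrm{err}_n^*-\mathrm{err}_n)/2$. Theorem 2 and Lemma 7 finish the proof. ∎

In particular, let $I_0$ be the support of $\beta$ and let $\alpha>1/2$. For every selection rule $\hat I$ there is a rank rule $\hat I^*$ such that
$$P_\vartheta(\hat I^*\ne I_0)\le\sup_{g\in\mathcal G_\alpha(L)}P_{\vartheta_g}(\hat I\ne I_0)+Cn^{-c}\quad\text{for all }\vartheta\in\Theta_\alpha(K).$$
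The rule $\hat I^*$ need not be a penalized partial likelihood rule.

Three restrictions should be kept in mind. Our Hölder classes are smaller than the Besov classes of Bunea and McKeague (2005). The exponential link is used to keep the model closed under time changes. Finally, part 2 concerns a covariate with a time-dependent effect, and does not assert that ranks fail for losses involving $\beta$ alone.

## 3 Example

We now describe the alternatives in Theorem 2. Let $J_0=\lceil n^{1/(2\alpha+1)}\rceil$, let $\kappa$ be a large perfect square with $\kappa=O(\log n)$, and let $0<b\le1$. Define $\omega$ and $A$ by
$$\omega=\kappa\sqrt{nJ_0},\qquad b=n^{3/2}A^2/\omega .$$
The alternatives are $\nu_u(z)=\{1+z\xi(u)\}/2$ with
$$\xi(u)=A\cos(\omega'u+\omega_0),\qquad|\omega'/\omega-1|\le n^{-1/3},\quad\omega_0\in\mathbb R.\tag{3.1}$$
For large $n$ they belong to $\mathcal V_\gamma(4A\omega^\gamma)$, and
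$$(A\omega^\gamma)^2\asymp b\,\kappa^{1+2\gamma}\,n^{(1+2\gamma)(1+\alpha)/(1+2\alpha)-3/2}.\tag{3.2}$$
The exponent of $n$ is nonpositive exactly when $\gamma\le(4\alpha+1)/(4\alpha+4)$.

On the rank scale, the phase of the oscillation is lost over intervals of length about $1/(J_0\kappa^2)$. With the times it can be followed for longer, as follows.

Take three disjoint subsamples of size $n'=\lfloor n/4\rfloor$. From the first, compute the histogram $\hat g$ of the times on $J_0$ equal bins. Divide each bin into cells of length $\ell_0=1/(J_0\kappa^{3/2})$. Put $k(s,t)=\cos\{\omega\hat g(t)(t-s)\}$ if $s$ and $t$ are in the same cell, and $k(s,t)=0$ otherwise. The test statistic is
$$S=\frac1{n'\sqrt{\ell_0}}\sum_i\sum_jM_iM_j\,k(T_i,T_j),\tag{3.3}$$
where $i$ runs over the second subsample and $j$ over the third. We show in Section 4.2 that $S$ has a signal of order $b\kappa^{1/4}$, while rank tests improve on guessing by at most $b+o(1)$.

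## 4 Proofs

The constants $C,c>0$ may change from line to line. We write $\tilde O(a)$ for a quantity bounded by $Ca(\log n)^C$. An event is *likely* if it has probability $1-O(n^{-c})$, and $P\approx Q$ means $\|P-Q\|_{TV}=O(n^{-c})$. All such statements are uniform in $\nu$.

The squared Hellinger distance $\rho^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\|P-Q\|_{TV}^2\le\rho^2\le\chi^2$. For a process $W$ and a probability measure $\pi$, write $W(\pi)=\int W\,d\pi$.

Extend $\nu_u$ as a constant beyond each end of $[0,1]$. For a random vector $u=(u_1,\dots,u_n)$, put $\mathbb M(u)=E\bigotimes_k\nu_{u_k}$. By (2.2),
$$\rho^2\Big(\bigotimes_k\nu_{u_k},\bigotimes_k\nu_{v_k}\Big)\le C\sum_k|u_k-v_k|^{2\gamma}.\tag{4.1}$$
If $\gamma>1/2$, it follows that $\mathbb M(u)\approx\mathbb M(v)$ whenever $\max_k|u_k-v_k|=\tilde O(1/n)$ on a likely event.

### 4.1 Proof of Theorem 1

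The hypotheses imply $\gamma>1/2$ and allow us to fix $\tau$ with
$$\frac{3(1-\gamma)}{2(1+\gamma)}<\tau<\frac1{2\alpha+1}<\frac12.\tag{4.2}$$
Let $J\asymp n^\tau$ be an integer and put $m=n/J$. Lemma 1 supplies the times and Lemma 2 the permutation. Lemmas 3 and 4 compare the resulting laws of the marks.

Let $(x_i)_{i\ge0}$ be a random walk with $x_0=\sqrt m$ and $N(0,1/2)$ steps. Given its even-indexed values, its odd-indexed values are independent normal variables. Each has variance $1/4$ and is centered at the average of its two neighbors. The same holds for $x_2,x_4,\dots$ given the odd-indexed values. Define
$$w_{-1}=m,\qquad w_j=x_{2j}^2,\qquad\lambda_j=\tfrac12(w_{j-1}+w_j)\quad(j\ge0),\qquad m_j=\lfloor x_{2j-1}^2\rfloor\quad(j\ge1),$$
and let $m_0$ be an independent Poisson$(m)$ variable.

Fix a $C^\infty$ density $\phi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\phi(t-j)=1$. For each $j\ge0$, draw $m_j$ independent points from $\phi(\cdot-j)$. Let $t_1<t_2<\cdots$ be the positive points, and let $t_0=0$. Put
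$$\lambda(t)=\sum_{j\ge0}\lambda_j\phi(t-j),\qquad\Lambda(t)=\int_0^t\lambda,\qquad T_k^*=\frac{t_k}{t_{n+1}},\qquad G(s)=\frac{\Lambda(st_{n+1})}{\Lambda(t_{n+1})}.$$
Let $\mathcal K$ be generated by $m_0$, the odd-indexed values of the walk and the points.

**Lemma 1** (i) *There is a law $\Pi_n$ on $\mathcal G_\alpha(L)$ such that the law of $(G',T^*)$ is $\approx$ that of a density $g\sim\Pi_n$ together with an ordered sample of size $n$ from $g$.*

(ii) *On a likely event in $\mathcal K$, there are $\mathcal K$-measurable numbers $0=s_0\le\dots\le s_{n+1}=1$ such that $D_k=(n+1)s_k-k$ satisfies*
$$|D_k-D_l|=\tilde O\big(\sqrt{|k-l|\wedge m}\big)\quad\text{for all }k,l.\tag{4.3}$$

(iii) *On that event there are $\mathcal K$-measurable probability measures $\pi_k$ on $[0,\infty)$, supported within $C/J$ of $s_k$, such that*
$$E\Big[\bigotimes_k\nu_{G(T_k^*)}\Bigm|\mathcal K\Big]\approx\mathbb M(u'),\qquad u_k'=s_k+n^{-1/2}\{W(\pi_k)-s_kW(\pi_{n+1})\}.$$
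*Here $W$ is a standard Brownian motion and $\mathcal K$ is held fixed.*

**Proof** It is likely that $|x_i-x_j|=\tilde O(\sqrt{|i-j|})$ for all $i,j\le5J$, and that $m_0-m=\tilde O(\sqrt m)$. Since $J/m=O(n^{-c})$, all the relevant $w_j$ and $m_j$ are then $m(1+o(1))$, and their consecutive differences are $\tilde O(\sqrt m)$.

We begin with (ii). Put $\bar w_j=(m_j+m_{j+1})/2$ for $j\ge1$, and $\bar w_{-1}=\bar w_0=m$. Define $\bar\lambda_j$ and $\bar\Lambda$ from $\bar w$ as $\lambda_j$ and $\Lambda$ were defined from $w$. For $j\ge2$,
$$m_j-\bar\lambda_j=-\tfrac14(m_{j+1}-2m_j+m_{j-1}).$$
By telescoping, every sum of consecutive terms $m_j-\bar\lambda_j$ is $\tilde O(\sqrt m)$.

Given the $m_j$, the number $Z(s,t)$ of points in $(s,t]$ is a sum of independent indicators. Its mean is $\sum_jm_j\int_s^t\phi(u-j)\,du$ and its variance is at most $Cm\{(t-s)\wedge1\}$. Apply Bernstein's inequality on a grid of mesh $1/m$ and use monotonicity between grid points. On a likely event, for all $0\le s<t\le2J$,
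$$|Z(s,t)-\bar\Lambda(t)+\bar\Lambda(s)|=\tilde O\big(1+\sqrt{m\{(t-s)\wedge1\}}\big).$$
Since $\bar\Lambda'=m(1+o(1))$, this gives $t_{n+1}=J(1+o(1))$ and
$$|\bar\Lambda(t_k)-\bar\Lambda(t_l)-(k-l)|=\tilde O\big(\sqrt{|k-l|\wedge m}\big).$$
In particular, $\bar N=\bar\Lambda(t_{n+1})=n+\tilde O(\sqrt m)$. Thus $s_k=\bar\Lambda(t_k)/\bar N$ satisfies (4.3).

For (i) and (iii) we need a local limit estimate. Let $x\sim N(y,1/4)$, with $y^2\asymp m$, and let $\mu=y^2+\tilde O(1)$. Then
$$\rho^2\big(\operatorname{law}(\lfloor x^2\rfloor),\mathrm{Poisson}(\mu)\big)+\rho^2\big(\operatorname{law}(x^2),N(\mu,\mu)\big)=\tilde O(1/m).\tag{4.4}$$
Indeed, by Taylor's and Stirling's formulas, each density or probability function involved equals the $N(\mu,\mu)$ density times $1+\tilde O(m^{-1/2})$ within distance $\sqrt m\log n$ of $\mu$. The remaining mass is $O(n^{-2})$.

To prove (i), condition on the even-indexed values. We have $\lambda_j=\{(x_{2j-2}+x_{2j})/2\}^2+\tilde O(1)$. By (4.4), the $O(J)$ relevant counts can be replaced by independent Poisson$(\lambda_j)$ variables, at squared Hellinger cost $\tilde O(J/m)$. The positive points then form a Poisson process with intensity $\lambda$. Given $\lambda$ and $t_{n+1}$, the $T_k^*$ are exactly an ordered sample from $G$.

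On $[0,2J]$ we have
$$|\lambda(t)-\lambda(s)|=\tilde O(\sqrt m)\min\big(|t-s|,|t-s|^{1/2}\big),$$
and each derivative of $\lambda$ of fixed positive order is $\tilde O(\sqrt m)$. As $\alpha>1/2$, rescaling gives $\|\log G'\|_\alpha=\tilde O(J^\alpha/\sqrt m)$. This tends to zero by (4.2). Take $\Pi_n$ to be the law of $G'$ in the Poisson version, conditioned on the likely event $G'\in\mathcal G_\alpha(L)$.

To prove (iii), condition on $\mathcal K$. By (4.4), the relevant $w_j$, $j\ge1$, can be replaced by independent $N(\bar w_j,\bar w_j)$ variables at the same cost. Represent these as
$$w_j=\bar w_j+\bar N^{1/2}\{W(v_j)-W(v_{j-1})\},\qquad v_j=(\bar w_1+\dots+\bar w_j)/\bar N,\quad v_0=0.$$
Let $\Psi$ be the distribution function of the density $\{\phi(u)+\phi(u-1)\}/2$. For $j\ge1$, the coefficient of $w_j$ in $\Lambda(t)$ is $\Psi(t-j)$. Summation by parts gives
$$\Lambda(t_k)=\bar Ns_k+\bar N^{1/2}W(\pi_k),$$
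where $\pi_k$ puts mass $\Psi(t_k-j)-\Psi(t_k-j-1)$ at $v_j$, $j\ge1$, and its remaining mass at $v_0$. Only indices with $|j-t_k|\le3$ receive mass, so $\pi_k$ is supported within $C/J$ of $s_k$. Finally, on a likely event,
$$G(T_k^*)=\frac{s_k+\bar N^{-1/2}W(\pi_k)}{1+\bar N^{-1/2}W(\pi_{n+1})}=u_k'+\tilde O(1/n).$$
Now apply (4.1). ∎

**Lemma 2** *Suppose that $D_0=D_{n+1}=0$ and $|D_k-D_l|\le V\sqrt{|k-l|\wedge m}$, where $1\le V=\tilde O(1)$. There is a random permutation $\sigma$, with law depending only on $D,V,J$, that has the following property. Let $(\mu_x)_{x\in\mathbb R}$ be probability measures with*
$$\chi^2(\mu_x,\mu_y)=\tilde O\big(\{(1+|x-y|)/n\}^{2\gamma}\big).\tag{4.5}$$
*If $M_k\sim\mu_k$ are independent of each other and of $\sigma$, then $\operatorname{law}\big((M_{\sigma(k)})_{k\le n}\big)\approx\bigotimes_k\mu_{k+D_k}$.*

**Proof** Put $r_l=(n+1)/(2^lJ)$. Let $D^{(l)}$ interpolate $D$ linearly between the nested nodes $\lfloor ir_l\rfloor$. Stop at the last level with $r_l\ge C_0V^2$, where $C_0$ is a large constant. At that level $|D-D^{(l)}|=O(V^2)$. By (4.5), this discrepancy has squared Hellinger cost $\tilde O(n^{1-2\gamma})$.

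Each $D^{(l)}-D^{(l-1)}$ is a sum of tent functions on non-overlapping intervals. Separating even and odd nodes expresses $D^{(0)}$ as two such sums. We can therefore pass from zero to the last interpolant in $O(\log n)$ steps $E\to E'$. Each step has a scale $r\in[C_0V^2,2m]$ with two properties:

- $E$ has Lipschitz constant at most $CV/\sqrt r$.
- $E'-E$ is a sum of non-overlapping tents of height at most $CV\sqrt r$ in absolute value, whose two sides have lengths within 1 of $r$.

It suffices to carry out one step, starting from independent marks with laws $\mu_{k+E(k)}$. The errors of successive steps add, because randomization does not increase total variation.

Consider a tent with nodes $k_0<k_1<k_2$ and positive height. Negative heights are treated by reflection. Let $d$ be the integer part of the height, so that $d\le r/4$. If $d=0$, do nothing. Otherwise proceed as follows.

1. Remove $d$ evenly spaced marks from those indexed $k_0+1,\dots,k_1+d$. Place the rest, in order, in positions $k_0+1,\dots,k_1$.
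2. Split the positions $k_1+1,\dots,k_2-1$ into $d$ consecutive runs with evenly spaced endpoints.
3. Put the $i$th removed mark at a uniformly chosen position of the $i$th run, independently over runs.
4. Fill the other positions, in order, with the marks indexed $k_1+d+1,\dots,k_2-1$.

Here "evenly spaced" means obtained by rounding an arithmetic progression.

A mark that was not removed and ends in position $k$ had index $k+E'(k)-E(k)+O(1)$. By the Lipschitz bound on $E$, its law is $\mu_x$ with $x=k+E'(k)+O(V^2)$. Conditionally on the chosen positions, replace all these laws by $\mu_{k+E'(k)}$. The squared Hellinger cost is $\tilde O(n^{1-2\gamma})$.

After this replacement, average over the chosen positions. The runs are independent, and all other positions have their target laws. On a run $I$, the density relative to the target product law is
$$\frac1{|I|}\sum_{k\in I}\frac{d\mu_x}{d\mu_{k+E'(k)}}(y_k),$$
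where $\mu_x$ is the law of the inserted mark and $|x-k-E'(k)|\le Cr$. The summands are independent with mean one under the target. The $\chi^2$ divergence on the run is therefore $\tilde O\{(d/r)(r/n)^{2\gamma}\}$.

Each tent has $d\le CV\sqrt r$ runs, and there are $O(n/r)$ tents. The total squared Hellinger cost is $\tilde O\{(r/n)^{2\gamma-1}\}=\tilde O(J^{1-2\gamma})$. ∎

The next lemma rests on a gain of smoothness. Averaging a product of $\gamma$-Hölder functions over a common shift produces a function of smoothness $2\gamma$.

**Lemma 3** *Let $B$ be a Brownian bridge on $[0,3]$, extended by zero. Given sites $z_1,\dots,z_r\in\mathbb R$, let $\delta$ be the minimum of 1 and their smallest pairwise distance. Put*
$$\zeta_i=B(\varpi_i),\qquad\zeta_i'=B(\varpi_i')+a_i,$$
*where $\varpi_i,\varpi_i'$ are probability measures supported within $\eta$ of $z_i$, and $|a_i|\le\eta$. Assume that $\zeta_i'=\zeta_i$ unless $z_i\in[1,2]$. If $q_i(0)=0$ and $|q_i(x)-q_i(y)|\le|x-y|^\gamma$, then, for $\eta$ below a constant depending on $r$,*
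$$\Big|E\prod_iq_i(\zeta_i)-E\prod_iq_i(\zeta_i')\Big|\le C_r\,\eta\,(\delta\vee\eta)^{\gamma-1}.$$

**Proof** Constants in this proof may depend on $r$. Choose $b_0\in(0,1)$ and $b_1\in(2,3)$ at distance at least $c$ from every site. Condition on $B$ outside $(b_0,b_1)$, and let $H$ be one plus its maximum modulus there. The factors belonging to outside sites are now fixed, agree in the two products, and are at most $H$ in modulus. We drop them. All bounds below are polynomial in $H$, which has finite moments of all orders.

The remaining vectors $\zeta,\zeta'$ are Gaussian. Their means are $O(H)$ and differ by $O(H\eta)$. Their covariance matrices $\Sigma,\Sigma'$ are bounded and differ by $O(\eta)$, since the bridge covariance is Lipschitz.

Let $\psi$ be a Lipschitz function on $[b_0,b_1]$ vanishing at both ends, and put $v_i=\int\psi\,d\varpi_i$. Then $v_i=\operatorname{Cov}(\zeta_i,\int\psi'\,dB)$, so the Cauchy–Schwarz inequality gives
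$$\Sigma\succeq vv^T\Big/\int\psi'^2 .$$
Taking $\psi=1$ near all remaining sites gives $\Sigma\succeq c\mathbf 1\mathbf 1^T$. If $\delta\ge4\eta$, we can also take $\psi=1$ near any one site and $\psi=0$ near the others, with $\int\psi'^2\le C/\delta$. Averaging these inequalities gives
$$\Sigma\succeq c_0(\mathbf 1\mathbf 1^T+\delta I)\quad\text{if }\delta\ge4\eta,\qquad\Sigma\succeq c_0\mathbf 1\mathbf 1^T\quad\text{always}.\tag{4.6}$$
The same bounds hold for $\Sigma'$.

Let $\mathsf n$ be the $N(0,c_0)$ density and put $F(x)=\int\prod_iq_i(x_i+y)\,\mathsf n(y)\,dy$. Write $\mathsf P$ for a bound of the form $C(1+|x|+|v|)^C$. Clearly $|F(x+v)-F(x)|\le\mathsf P|v|^\gamma$. We claim that also
$$|F(x+v)+F(x-v)-2F(x)|\le\mathsf P|v|^{2\gamma}.\tag{4.7}$$
Expand the products in the increments of the $q_i$. Terms containing at least two increments satisfy (4.7). For the others, put $F_i(y)=\mathsf n(y)\prod_{j\ne i}q_j(x_j+y)$. After a change of variable, the terms containing one increment sum to
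$$-\sum_i\int\{q_i(x_i+y+v_i)-q_i(x_i+y)\}\{F_i(y+v_i)-F_i(y)\}\,dy.$$
The first factor is at most $|v_i|^\gamma$ in modulus, and the second has $L^1$ norm at most $\mathsf P|v_i|^\gamma$. This proves (4.7).

For $0<s\le1$, let $F^{(s)}$ be the convolution of $F$ with $N(0,c_0sI)$. The Gaussian kernel and its second derivatives are even, and its derivatives integrate to zero. Hence
$$|F^{(s)}-F|\le C(1+|x|)^Cs^\gamma,\qquad|\nabla F^{(s)}|+|\nabla^2F^{(s)}|\le C(1+|x|)^Cs^{\gamma-1}.$$
Along a linear interpolation of Gaussian means $\mu$ and covariances $\Sigma$, the derivative of $EF^{(s)}$ is
$$\dot\mu^TE\nabla F^{(s)}+\tfrac12\operatorname{tr}\big(\dot\Sigma\,E\nabla^2F^{(s)}\big).$$
For the differences of means and covariances above, this is at most $CH^C\eta s^{\gamma-1}$ in modulus.

If $\delta\ge4\eta$, then by (4.6) the two expectations in the lemma are expectations of $F^{(\delta)}$, with both covariances reduced by $c_0(\mathbf 1\mathbf 1^T+\delta I)$. Interpolation gives the result. If $\delta<4\eta$, they are expectations of $F$, with both covariances reduced by $c_0\mathbf 1\mathbf 1^T$. Replace $F$ by $F^{(\eta)}$, with error $CH^C\eta^\gamma$, and interpolate again. ∎

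**Lemma 4** *Let $s_k$ and $\pi_k$ be fixed and have the properties stated in Lemma 1. Let $u'$ be as defined there, and put $u_k=s_k+n^{-1/2}\{W(s_k)-s_kW(1)\}$. Then $\mathbb M(u)\approx\mathbb M(u')$.*

**Proof** Set
$$\ell=1/\lceil J^{2/3}\rceil,\qquad\eta=\frac{(\log n)^2}{J\ell},\qquad e_n=n\ell\,(\ell/n)^\gamma .$$
Then $\eta=O(n^{-c})$ and $\eta^2/\ell=\tilde O(1)$. By (4.2), $e_n=O(n^{-c})$. By (4.3), an interval of length $a\ge1/J$ contains at most $Cna$ of the $s_k$.

*1. The endpoints.* If $s_k<2\ell$ or $s_k\ge1-2\ell$, then on a likely event both $u_k$ and $u_k'$ equal $s_k+\tilde O(\sqrt{\ell/n})$. Replace them by $s_k$. By (4.1), the squared Hellinger cost is $\tilde O(e_n)$.

The other $u_k'$ depend only on $W$ restricted to $[0,1-\ell]$ and on $W(\pi_{n+1})$. Given that restriction, $W(\pi_{n+1})$ and $W(1)$ are normal with the same mean and variance ratio $1+O(\eta)$. We may therefore replace $W(\pi_{n+1})$ by $W(1)$, at total variation cost $O(\eta)$.

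*2. Independent groups.* It remains to replace $W(s_k)$ by $W(\pi_k)$ for the interior indices. We do so in four rounds. Each round treats the blocks $[j\ell,(j+1)\ell)$, $2\le j\le\ell^{-1}-3$, in one residue class of $j$ modulo 4.

In a given round, condition on $W$ outside the corresponding intervals $O_j=((j-1)\ell,(j+2)\ell)$. This fixes $W(1)$. On the $O_j$, the process is a linear interpolation plus independent bridges. It is likely that its increment over every $O_j$ is at most $\sqrt\ell\log n$ in modulus, and we assume this.

The $O_j$ are separated by distance $\ell$, so each position depends on at most one bridge. Group the interior indices for which $s_k$ is within $\ell/3$ of $O_j$. Before and after the round, the conditional law of the marks is a product over these groups, times a common factor. Since there are at most $1/\ell$ groups, it suffices to prove
$$\rho^2=\tilde O(e_n\eta^2)\quad\text{for each group}.\tag{4.8}$$

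*3. Moments within a group.* Rescale $O_j$ to $(0,3)$. The positions before and after the round can be written as
$$\bar u_k+\sqrt{\ell/n}\,\zeta_k\qquad\text{and}\qquad\bar u_k+\sqrt{\ell/n}\,\zeta_k',$$
where $\bar u_k$ is the conditional mean before the round. The variables $\zeta_k,\zeta_k'$ have the form in Lemma 3, with the rescaled $s_k$ as sites. The terms $a_k$ come from the slope of the linear interpolation.

Let $Q=\bigotimes_k\nu_{\bar u_k}$ and
$$q_k(x)=\frac{p_{\bar u_k+\sqrt{\ell/n}\,x}(y_k)}{p_{\bar u_k}(y_k)}-1 .$$
For each mark value $y_k$, the function $q_k$ vanishes at zero and has Hölder constant at most $\epsilon=C(\ell/n)^{\gamma/2}$. For each $x$ it has $Q$-mean zero. The two laws have $Q$-densities
$$R=E\prod_k\{1+q_k(\zeta_k)\},\qquad R'=E\prod_k\{1+q_k(\zeta_k')\}.$$
By orthogonality,
$$\|R-R'\|_{L^2(Q)}^2=\sum_{I\ne\emptyset}\Big\|E\prod_{k\in I}q_k(\zeta_k)-E\prod_{k\in I}q_k(\zeta_k')\Big\|_{L^2(Q)}^2 .$$

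The group has at most $Cn\ell$ indices. For $\eta\le\delta\le1$, at most $C_r(n\ell)^r\delta$ subsets of size $r$ have two sites within distance $\delta$. By Lemma 3, the subsets of size $r$ contribute at most
$$C_r(n\ell\epsilon^2)^r\eta^2\sum_{i\ge0}2^{-i(2\gamma-1)}\le C_r'e_n^r\eta^2 .$$
Put $H=1+\sup|B|$. By Jensen's inequality and the Gaussian tail of $H$, the subsets of size greater than $r_0$ contribute at most
$$4E\sum_{r>r_0}\frac{(Ce_nH^2)^r}{r!}\le C_{r_0}e_n^{r_0+1}.$$
Fix $r_0$ so large that $e_n^{r_0}=O(\eta^2)$. Then $\|R-R'\|_{L^2(Q)}^2=O(e_n\eta^2)$.

*4. Hellinger distance.* Splitting according to whether $R\vee R'\ge1/2$ gives
$$\rho^2\le2\|R-R'\|_{L^2(Q)}^2+Q(R<1/2).$$
By Jensen's inequality, $\log R\ge\sum_kE\log\{1+q_k(\zeta_k)\}$. Under $Q$ the summands are independent and bounded by $C\epsilon$. Their means are at least $-C\epsilon^2$, because Kullback–Leibler divergence is bounded by $\chi^2$. Hoeffding's inequality yields $Q(R<1/2)\le\exp(-c/e_n)$, which proves (4.8). ∎

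**Proof of Theorem 1.** Generate $T^*$ as above. Given $\mathcal K$, generate $\sigma$ by Lemma 2 from the sequence $D$ in (4.3). Off the likely event of Lemma 1, let $\sigma$ be the identity.

The rank data have law $\mathbb M((\Gamma_k/\Gamma_{n+1})_{k\le n})$, where the $\Gamma_k$ are partial sums of standard exponential variables. By Komlós et al. (1976), these can be coupled with a Brownian motion $W_0$ so that
$$P\Big(\max_{k\le n+1}|\Gamma_k-k-W_0(k)|>C\log n+x\Big)\le Ce^{-cx}.$$
After rescaling, we have on a likely event
$$\frac{\Gamma_k}{\Gamma_{n+1}}=U\Big(\frac k{n+1}\Big)+\tilde O(1/n),\qquad U(s)=s+n^{-1/2}\{W(s)-sW(1)\}.$$
By (4.1), the remainder may be dropped.

It is also likely that $|U(s)-U(s')|=\tilde O(|s-s'|+1/n)$ for all $s,s'\in[0,1]$. Given such a path, the measures $\mu_x=\nu_{U(x/(n+1))}$ satisfy (4.5), with the argument of $U$ truncated to $[0,1]$. By Lemma 2, the conditional law of the permuted marks given $\mathcal K$ is $\approx\mathbb M(u)$, where $u_k=U(s_k)$. Lemmas 4 and 1(iii) give
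$$\mathbb M(u)\approx\mathbb M(u')\approx E\Big[\bigotimes_k\nu_{G(T_k^*)}\Bigm|\mathcal K\Big].$$
Since $T^*$ is $\mathcal K$-measurable, the joint law of the times and permuted marks is $\approx$ the law obtained by drawing $(G,T^*)$ and then independent marks from $\nu_{G(T_k^*)}$. By Lemma 1(i), this is $\approx\int P_{\nu,g}\,\Pi_n(dg)$. ∎

### 4.2 Proof of Theorem 2

We use the notation of Section 3.

**Lemma 5** *Against the alternatives (3.1), every rank test has total error at least $1-b-o(1)$.*

**Proof** Let $\omega_0$ be uniform on $[0,2\pi]$ and let $\omega'=\omega\Gamma/n$, where $\Gamma$ is an independent Gamma$(n+1)$ variable. This prior gives probability $1-o(1)$ to (3.1).

Multiplying uniform order statistics by $\Gamma$ produces exponential partial sums $\Gamma_k$. Relative to the null law, the mixture of the rank laws therefore has density $E\prod_k(1+Ay_k\cos\theta_k)$ on $\{-1,1\}^n$, where $\theta_k=\omega_0+\omega\Gamma_k/n$. By orthogonality,
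$$1+\chi^2=\sum_IA^{2|I|}\Big(E\prod_{k\in I}\cos\theta_k\Big)^2 .$$

Expand the cosines in complex exponentials. Averaging over $\omega_0$ removes every sign sequence with nonzero sum, so only sets $I=\{k_1<\dots<k_{2r}\}$ of even size remain. The coefficient of $\theta_{k_{2i}}-\theta_{k_{2i-1}}$ in each remaining exponent is an odd integer. For a standard exponential variable, the characteristic function at a nonzero integer multiple of $\omega/n$ has modulus at most $q=(1+\omega^2/n^2)^{-1/2}$. Independence of the spacings gives
$$\Big|E\prod_{k\in I}\cos\theta_k\Big|\le\prod_{i=1}^rq^{\,k_{2i}-k_{2i-1}}.$$
Since $\sum_{j\ge1}q^{2j}=n^2/\omega^2$,
$$1+\chi^2\le\sum_r\binom nr\Big(\frac{A^4n^2}{\omega^2}\Big)^r\le e^{b^2}.$$
The total variation distance is thus at most $\frac12(e^{b^2}-1)^{1/2}\le b$. ∎

**Lemma 6** *Let $\mu_0$ be the conditional mean of (3.3) given the first subsample. The following statements hold for large $\kappa$ and $n$, uniformly over $g\in\mathcal G_\alpha(L)$, with constants independent of $b$ and $\kappa$.*

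(i) *Under both hypotheses, $E(S-\mu_0)^2\le C$. Under the null, $\mu_0=0$ and $S$ is symmetric about zero.*

(ii) *Under (3.1), $\mu_0\ge0$ always, and $\mu_0\ge cb\kappa^{1/4}$ with probability at least $1-C\kappa^{-1/4}$.*

(iii) *Under (3.1), if $b\kappa^{1/4}\le1$, then $E\Phi(S)\ge\frac12+c_1b\kappa^{1/4}-o(1)$, where $\Phi$ is the standard normal distribution function and $c_1>0$.*

**Proof** Write
$$S=n'^{-1/2}\sum_jM_ja(T_j),\qquad a(t)=(n'\ell_0)^{-1/2}\sum_iM_ik(T_i,t).$$
We have $n\ell_0\to\infty$ and $n\ell_0A^2=b\kappa^{1/4}\sqrt{\ell_0}\to0$. Given the first subsample, each term $M_ik(T_i,t)$ is bounded by one, is nonzero with probability $O(\ell_0)$, and has mean $O(A\ell_0)$. Expanding the fourth moment gives $\sup_tEa(t)^4\le C$.

Given the first two subsamples, $S$ has mean $\mu=\sqrt{n'}\int(\xi\circ G)\,a\,g$ and variance $v\le\int a^2g$. Thus
$$Ev\le C,\qquad E(\mu-\mu_0)^2\le Cn\ell_0A^2\to0 .$$
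This proves the bound in (i). The assertions under the null follow by changing the signs of the marks in the third subsample.

For (ii), summing over the cells $I$ gives
$$\mu_0=\frac{n'}{\sqrt{\ell_0}}\sum_I\Big|\int_I\xi(G(t))\,e^{i\omega\hat g(t)t}g(t)\,dt\Big|^2\ge0 .$$
On each bin, $E\sup|\hat g-g|\le CJ_0^{-\alpha}$. Call a bin good if this supremum is at most $\kappa^{1/4}J_0^{-\alpha}$. By Markov's inequality, at least half the bins are good with probability at least $1-C\kappa^{-1/4}$.

On a cell of a good bin, the function $\omega'G(t)-\omega\hat g(t)t$ varies by at most
$$C\omega\ell_0\big(\kappa^{1/4}J_0^{-\alpha}+n^{-1/3}\big)\le C\kappa^{-1/4}.$$
On the same cell, $g$ varies by a factor $1+o(1)$, $\hat g$ is bounded away from zero, and $\omega\ell_0\to\infty$. The integral over the cell consequently has modulus at least $cA\ell_0$. It follows that $\mu_0\ge cnA^2\sqrt{\ell_0}=cb\kappa^{1/4}$.

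For (iii), replace the summands from the third subsample one at a time by normal variables with the same conditional mean and variance. Since $\Phi'''$ and $\sup_tE|a(t)|^3$ are bounded,
$$E\Phi(S)=E\Phi\Big(\frac{\mu}{\sqrt{1+v}}\Big)+O(n^{-1/2})=E\Phi\Big(\frac{\mu_0}{\sqrt{1+v}}\Big)+o(1).$$
The last integrand is always at least $1/2$. With probability at least $1/2$, both $v\le C$ and $\mu_0\ge cb\kappa^{1/4}$ hold. This proves (iii). ∎

**Proof of Theorem 2.** Suppose first that $\gamma<(4\alpha+1)/(4\alpha+4)$. Take $\kappa\asymp\log n$ and $b=\kappa^{-1/8}$. By (3.2), the alternatives belong to $\mathcal V_\gamma(K)$ for large $n$. Lemma 5 gives $\mathrm{err}_n^*\to1$. By Lemma 6(i)–(ii), rejecting when $S>\kappa^{1/16}$ has total error tending to zero.

In the case of equality, fix $\kappa$ large enough that $c_1\kappa^{1/4}\ge2$. Then fix $b>0$ so small that $b\kappa^{1/4}\le1$ and that (3.2) places the alternatives in $\mathcal V_\gamma(K)$. The test that rejects with probability $\Phi(S)$ has type I error $1/2$ and total error at most $1-2b+o(1)$. By Lemma 5, $\liminf(\mathrm{err}_n^*-\mathrm{err}_n)\ge b$. ∎

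### 4.3 Random sample size

**Lemma 7** *Let the sample size be an independent binomial$(n,\pi)$ variable $N$. Theorem 1 remains true uniformly over $\pi\ge\pi_0>0$. The constants may depend on $\pi_0$ and the mixing law on $\pi$, but the randomization does not use $\pi$. Theorem 2 remains true for $\pi=1/2$.*

**Proof** Put $n_0=\lfloor n\pi\rfloor$. It is likely that $|N-n_0|\le\sqrt n\log n$. For such $N$, Stirling's formula gives
$$\operatorname{law}(\Gamma_{N+1}/N)\approx\operatorname{law}(\Gamma_{n_0+1}/n_0),\tag{4.9}$$
since both laws are $\approx N(1,1/n_0)$.

For Theorem 1, run the construction on the $N$ observations with $J=\lfloor n^\tau\rfloor$ and $m=N/J$. We need only show that $\Pi_N\approx\Pi_{n_0}$, so that the mixing law can be taken independent of $N$.

In the Poisson version of Lemma 1, $\Lambda(t_{N+1})$ is a Gamma$(N+1)$ variable $\Gamma_{N+1}$ independent of the walk. The clock is a fixed function of $\Gamma_{N+1}/N$ and the scaled walk $(x_i/\sqrt m)$. On a likely event it uses only $O(J)$ steps. Replacing $N$ by $n_0$ changes the variance of each scaled step by a factor $1+\tilde O(n^{-1/2})$. The squared Hellinger cost is $\tilde O(J/n)$. Together with (4.9), this proves the claim.

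For Theorem 2, use the alternatives and test constructed for sample size $n_0$. The test needs at most $3n_0/4$ observations, so Lemma 6 still applies. By (4.9), the prior of Lemma 5 may be replaced, given $N$, by the one with $\omega'=\omega\Gamma_{N+1}/N$. The same calculation then gives $1+\chi^2\le\exp(N^3A^4/\omega^2)=\exp\{b^2(1+o(1))\}$. ∎

## References

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* **11**, 432–452.

Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*, 43–54. Springer, New York.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**, 688–707.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32**, 2074–2097.

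Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279–287.

Bunea, F. and McKeague, I. W. (2005). Covariate selection for semiparametric hazard function regression models. *J. Multivariate Anal.* **92**, 186–204.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. B* **34**, 187–220.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *J. Amer. Statist. Assoc.* **72**, 557–565.

Hájek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* **2**, 75–83.

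Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press, New York.

Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* **9**, 137–165.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika* **60**, 267–278.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34**, 33–58.

Martinussen, T., Scheike, T. H. and Skovgaard, I. M. (2002). Efficient estimation of fixed and time-varying covariate effects in multiplicative intensity models. *Scand. J. Statist.* **29**, 57–74.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.
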